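# The detection boundary of convex two-sample tests under spiked covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the means of two $p$-variate normal samples whose covariance has a few large eigenvalues with unknown eigenvectors. The theory of Wang and Xu's projection test requires $\sqrt p/n\to0$. We ask whether another way of measuring the mean difference can do without this condition. Call a test convex if, given the residuals, it accepts a convex set of mean differences. This covers all norms chosen from the residuals and all simultaneous confidence intervals of Scheffé type. We find the exact detection boundary of convex tests against sparse alternatives. If $n$ is polynomially smaller than $\sqrt p$ and the spikes are polynomially larger than $\sqrt p$, the boundary contains a new arc strictly above the Ingster–Donoho–Jin curve. Against dense alternatives we find the maximin power of symmetric convex tests.

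Keywords: convex acceptance region, detection boundary, mean test, simultaneous confidence intervals, spiked covariance

## 1. Introduction

Let $X_{k1},\dots,X_{kn_k}$, $k=1,2$, be independent samples from $N_p(\mu_k,\Sigma)$, and put $n=n_1+n_2-2$. The hypotheses are
$$H_0:\mu_1=\mu_2\quad\text{vs.}\quad H_1:\mu_1\ne\mu_2. \tag{1}$$

Many high dimensional tests of (1) measure $\bar X_1-\bar X_2$ in a norm or seminorm. Bai and Saranadasa (1996) and Chen and Qin (2010) use the Euclidean norm, Li et al. (2020) a ridge norm, and Cai et al. (2014) a maximum norm. Kock and Preinerstorfer (2021) compare the $\ell_q$ norms under independent noise. If $\Sigma$ is known, nothing is lost by using convex acceptance regions, because they form a complete class (Birnbaum, 1955).

For spiked $\Sigma$, Wang and Xu (manuscript) use the seminorm $\|\hat{\tilde V}^T(\bar X_1-\bar X_2)\|$, where $\hat{\tilde V}$ spans the orthogonal complement of the sample principal space. Their theory assumes $\sqrt p/n\to0$. For larger $p$, the error in the principal space affects the null distribution (Wang and Xu, 2018, 2021).

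The work closest to ours is Wang (2027). It gives the maximin power, under Euclidean separation, of tests based on the residuals and one nonnegative quadratic form. These tests lose power once $p$ is of order $n^2$. Negative weights, which also occur in Aoshima and Yata (2018), remove the loss.

Quadratic forms are a small family among norms, and they are poorly suited to sparse differences. We therefore ask: *when $\sqrt p/n$ is large, what can be detected by the best possible norm, or by any convex acceptance region chosen from the residuals?* Such regions correspond to simultaneous confidence intervals for linear contrasts. So the question is also whether a detectable difference can always be exhibited by an interval that excludes zero.

Theorem 1 gives the exact sparse detection boundary of convex tests. It departs from the boundary of Ingster (1997) and Donoho and Jin (2004) precisely when, on the polynomial scale, $n\ll\sqrt p$ and the spikes are $\gg\sqrt p$. One unknown factor is enough to cause this. Theorem 2 treats dense alternatives. With at least two spikes, it shows that no seminorm improves on Wang and Xu's, which extends the bound of Wang (2027) from ellipsoids to all symmetric convex sets.

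Sections 2 and 3 give the model and the tests. Section 4 states the main results, Section 5 allows unequal covariances, and Section 6 concludes. Proofs are in the Appendix.

## 2. Model and assumptions

**Assumption 1.** *$n_1,n_2,p\to\infty$ and $n_1/n_2\to\xi\in(0,\infty)$.*

**Assumption 2.** *$\Sigma$ belongs to the class $\mathcal S$ of matrices $V\Lambda V^T+\sigma^2I_p$, where $\sigma>0$, $V$ is $p\times r$ with orthonormal columns, and $\Lambda$ is diagonal with entries in $[\lambda\sigma^2,\kappa\lambda\sigma^2]$. Here $\lambda=cp^\beta$, and $r\ge1$, $\kappa>1$, $c>0$, $\beta\ge0$ are fixed.*

**Assumption 3.** *$\min\{\log(n+p/\lambda)/\log p,\ 1/2\}\to\theta\in[0,1/2]$.*

Assumption 3 only names an exponent, since it always holds along subsequences.

Let $\tau=1/n_1+1/n_2$, $D=\tau^{-1/2}(\bar X_1-\bar X_2)$ and $\delta=\tau^{-1/2}(\mu_1-\mu_2)$. Let $Y$ be the $n\times p$ matrix of orthonormal within-sample contrasts, which we call the residuals. The pooled sample covariance is $Y^TY/n$. With $L=V\Lambda^{1/2}$,
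$$D=\delta+Lu+\sigma z,\qquad Y=UL^T+\sigma Z, \tag{2}$$
where $u,z,U,Z$ have independent standard normal entries. The columns of $\tilde V$ form an orthonormal basis of $\mathrm{col}(V)^\perp$, and $\zeta$ denotes a standard normal variable.

**Definition 1.** *A test is convex if it accepts $H_0$ exactly when $D\in C$, where $C$ is a closed convex set depending measurably on $Y$ and on auxiliary randomization. It is symmetric if $C=-C$. It has level $\alpha\in(0,1)$ if its null rejection probability is at most $\alpha$ for all $\Sigma\in\mathcal S$.*

The norm tests in Section 1 are convex when their critical values are computed from the residuals. So is any Bonferroni combination of them.

A difference inside the principal space can be masked by the factors, so we count only coordinates that the factors cannot explain. For $0<\gamma<1$ and $\rho>0$, let $\mathcal A(\gamma,\rho)$ consist of the pairs $(\delta,\Sigma)$ with $\Sigma\in\mathcal S$ and
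$$\#\{j:|\delta_j-x_j|\ge\sigma\sqrt{2\rho\log p}\}\ge p^{1-\gamma}\quad\text{for every }x\in\mathrm{col}(V). \tag{3}$$
For any $V$, a vector with at least $3p^{1-\gamma}$ entries of this size and random signs satisfies (3) with probability tending to one. This is shown in the proof of Theorem 1.

## 3. Methodology

### 3.1. Motivation

The following description is informal. Take $r=1$ and $\sigma=1$. After the factor is removed as well as possible, the coordinates of $D$ have variance about $1+u^2/(n+p/\lambda)$. Under $H_0$, the score $u$ and the squared length of the remainder therefore lie near a parabola. A weak signal lifts this parabola.

A general test can estimate $u$ and notice the lift. A convex set containing the parabola also contains the chords above it. Hence a convex test cannot notice an increase in variance much smaller than $p^{-\theta}$. This resembles the "SNR wall" of Tandra and Sahai (2008), but here it arises even when $\sigma$ is known.

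About $p^{1-q}$ null coordinates exceed $\sqrt{2q\log p}$. Their number is uncertain by $p^{(1-q)/2}$ through sampling, and by $p^{1-q-\theta}$ through the variance. This suggests that detection requires
$$1-\gamma-(\sqrt q-\sqrt\rho)_+^2>e(q):=\max\{(1-q)/2,\ 1-q-\theta\} \tag{4}$$
for some $q\in(0,1)$.

### 3.2. New test

Split the rows of $Y$ into pilot, training and calibration blocks of size $n_0=\lfloor n/3\rfloor$. Put
$$\ell=\min\{n_0,\lceil\log p\rceil\},\qquad M=\min\{n_0,\lceil2\ell/\alpha\rceil\},\qquad M_0=\lfloor\alpha M/2\rfloor.$$
Let $Y_0$ consist of $\ell$ pilot rows, and let $\hat\sigma^2$ be the smallest eigenvalue of $Y_0Y_0^T/p$. Let $\hat J$ index the columns of $Y_0$ whose length exceeds $5\hat\sigma\sqrt{\log p}$. Write $Y_{(m)}$ for the first $m$ training rows and $D_1,\dots,D_M$ for $M$ calibration rows.

For $q\in(0,1)$, put $t=\hat\sigma\sqrt{2q\log p}$ and $f(x)=(|x|-t)_+$. Define
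$$T(d)=\min_{\|a\|\le m^{-1/4}}\ \sum_{j=1}^pf\big(d_j-\mathbf 1_{\{j\in J\}}(Y_{(m)}^Ta)_j\big). \tag{5}$$
We use the values $q=i/(M_0+1)$, $1\le i\le M_0$, each with two choices of $(m,J)$:

- (I) $m=\min\{n_0,\lceil p^{(1-q)/2}\rceil\}$ and $J=\{1,\dots,p\}$;
- (II) $m=\ell$ and $J=\hat J$.

The new test rejects if $T(D)>\max_{i\le M}T(D_i)$ for at least one of these $2M_0$ statistics. It does not use $r,\sigma,\lambda,\gamma$ or $\rho$.

**Proposition 1.** *The new test is symmetric and convex. Its size is at most $\alpha$ for every covariance matrix.*

**Remark 1.** Sums of thresholded coordinates were studied by Zhong et al. (2013), and removal of the residual span by Zhao and Xu (2016). Calibration by reserved residuals is used by Wang (2027). In (5) the factors are removed by minimizing the thresholded sum itself.

## 4. Theoretical results

Define
$$\rho_\theta(\gamma)=\begin{cases}0,&0<\gamma\le\theta,\\[2pt] \big(\sqrt{1-2\theta}-\sqrt{1-\theta-\gamma}\big)^2,&\theta<\gamma\le\frac34-\frac\theta2,\\[2pt] \gamma-\frac12,&\frac34-\frac\theta2<\gamma\le\frac34,\\[2pt] \big(1-\sqrt{1-\gamma}\big)^2,&\frac34<\gamma<1.\end{cases} \tag{6}$$

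**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\gamma<1$.*

*(i) If $0<\rho<\rho_\theta(\gamma)$, every sequence of convex tests of level $\alpha$ satisfies*
$$\limsup\ \inf_{\mathcal A(\gamma,\rho)}P(\text{reject})\le\alpha.$$
*This remains true if $\sigma$ is known.*

*(ii) If $\rho>\rho_\theta(\gamma)$, the power of the new test tends to one uniformly over $\mathcal A(\gamma,\rho)$.*

**Remark 2.** The curve $\rho_{1/2}$ is the Ingster–Donoho–Jin boundary. The curve $\rho_0(\gamma)=(1-\sqrt{1-\gamma})^2$ is the boundary of the maximum test under independent noise. For $\theta<\gamma<3/4-\theta/2$ we have $\rho_\theta(\gamma)>0$ and
$$\rho_\theta(\gamma)-(\gamma-\tfrac12)=\tfrac12\big(\sqrt{1-2\theta}-2\sqrt{1-\theta-\gamma}\big)^2>0.$$
Thus $\rho_\theta>\rho_{1/2}$ on this interval, which is nonempty exactly when $\theta<1/2$.

The loss is due to convexity. To confirm this, replace (5) in the new test by the nonconvex statistic
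$$\tilde T(d)=\min_{\|a\|\le\ell^{-1/4}}\ \sum_{j=1}^pf\bigg(\frac{d_j-(Y_{(\ell)}^Ta)_j}{\sqrt{1+\|a\|^2}}\bigg). \tag{7}$$

**Proposition 2.** *Under Assumptions 1 and 2, the test based on (7) has level $\alpha$. If $\rho>\rho_{1/2}(\gamma)$, its power tends to one uniformly over $\mathcal A(\gamma,\rho)$.*

Now consider intervals $w^T(\bar X_1-\bar X_2)+[l_1(w),l_2(w)]$ for the contrasts $w^T(\mu_1-\mu_2)$. The set of contrasts and the functions $l_1,l_2$ may depend on the residuals in any measurable way. Accepting $H_0$ when every interval contains zero is a convex test, so we obtain the following.

**Corollary 1.** *Let Assumptions 1–3 hold and let $\rho_{1/2}(\gamma)<\rho<\rho_\theta(\gamma)$. Take any such intervals with simultaneous coverage at least $1-\alpha$ on $\mathcal S$. Along some sequence in $\mathcal A(\gamma,\rho)$, all the intervals contain zero with probability at least $1-\alpha-o(1)$, although the test based on (7) rejects with probability tending to one.*

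We turn to dense alternatives. Let $\mathcal D(h)$ consist of the pairs with $\Sigma\in\mathcal S$ and $\|\tilde V^T\delta\|^2\ge\sigma^2h\sqrt{2p}$. Put $b=\sqrt{p/2}/n$, and let $G$ be the distribution function of $\zeta+b\chi_r^2$, with independent summands. Define
$$\Pi_h(\alpha)=1-G\big(G^{-1}(1-\alpha)-h\big),$$
and let $\Pi_h^*$ be its least concave majorant on $[0,1]$.

By the *projection test* we mean the following calibration of Wang and Xu's seminorm. Reserve $M'=\lfloor\sqrt n\rfloor$ residual rows. Let $\hat{\tilde V}$ hold the last $p-r$ eigenvectors of the sample covariance of the other rows. Reject if $\|\hat{\tilde V}^TD\|$ exceeds the $\lceil(1-\alpha)(M'+1)\rceil$-th smallest value of this seminorm on the reserved rows, read as $+\infty$ if the index exceeds $M'$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $n/p\to0$, $p/(n\lambda)\to0$ and $0<h=O(1+b)$. Then*
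$$\sup\ \inf_{\mathcal D(h)}P(\text{reject})=\Pi_h^*(\alpha)+o(1),$$
*where the supremum is over symmetric convex tests of level $\alpha$. If $r\ge2$, then $\Pi_h^*=\Pi_h$ and the projection test attains this value. If $r=1$, it is attained by randomizing between projection tests of two levels.*

**Remark 3.** For $r\ge2$ this value agrees with that of Wang (2027, Theorem 1). For $r=1$ the values can differ, because that paper permits nonconvex acceptance regions built from one quadratic form. For a convex test without symmetry and $\alpha<1/2$, passing to $C\cap(-C)$ gives the bound $\Pi_h^*(2\alpha)+o(1)$.

## 5. Unequal variance

Let $\Sigma_1,\Sigma_2\in\mathcal S$, with principal spaces $\mathrm{col}(V_k)$ and noise variances $\sigma_k^2$. The set $C$ may depend on the residuals of both samples, and the level must hold for all such pairs. In (3), replace $\mathrm{col}(V)$ by $\mathrm{col}(V_1)+\mathrm{col}(V_2)$ and put $\sigma^2=(\sigma_1^2/n_1+\sigma_2^2/n_2)/\tau$.

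Following Scheffé (1943), pair the residual contrasts $Y_{1i},Y_{2i}$ of the two samples. Apply the new test to $D$ and the rows
$$\tau^{-1/2}\big(Y_{1i}/\sqrt{n_1}-Y_{2i}/\sqrt{n_2}\big),\qquad 1\le i<\min(n_1,n_2).$$

**Theorem 3.** *Theorem 1 holds in this setting, with the same boundary and with no condition on the angles between the two principal spaces.*

## 6. Conclusion remark

Wang and Xu's analysis involves two thresholds, $n=\sqrt p$ and $\lambda=\sqrt p$. Theorem 1 shows that both belong to the whole class of convex tests. Beyond them there are differences that can be detected but that no simultaneous intervals of the above form reveal.

Our results assume normality and fixed $r$, and they are asymptotic. We have not determined the behaviour on the curve (6) itself, or whether Theorem 2 stays exact without symmetry.

## Appendix

We write $\phi_v$ for the $N(0,v)$ density and put $\phi=\phi_1$. The phrase "with high probability" means with probability tending to one, uniformly in the parameters and tests concerned. Let $W$ be uniform on the unit ball of $\mathbb R^p$ and let $R^2\sim\chi^2_{p+2}$ be independent of $W$. Then $RW\sim N(0,I_p)$.

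**Lemma 1.** *Let $C\subset\mathbb R^p$ be closed and convex, and let $\hat L$ be a $p\times r$ matrix. For $y>0$ put $P_C(u,y)=P(\hat Lu+yW\in C)$.*

*(a) The set $\{(u,y):P_C(u,y)\ge c\}$ is convex for each $c\in(0,1]$.*

*(b) $P_C(u,cy)\le P_C(u,y)+(c-1)^{2/3}$ for each $c>1$.*

*Proof.* (a) We argue as in Anderson (1955). Let $C(u,y)$ be the intersection of $C$ with the ball of centre $\hat Lu$ and radius $y$. At a convex combination of two points $(u,y)$, this set contains the same Minkowski combination of the two sets. By the Brunn–Minkowski inequality, $yP_C(u,y)^{1/p}$ is concave where it is positive. The set in question is $\{yP_C^{1/p}\ge c^{1/p}y\}$.

(b) We may assume that $K=C-\hat Lu$ is nonempty. Let $x_0$ be its point nearest to the origin, and put $d=\|x_0\|/(cy)$. If $cyW\in K$, convexity gives $yW+(1-1/c)x_0\in K$. Translating $W$ by a vector $v$ changes its law by at most $\sqrt p\|v\|$ in total variation. So the difference in (b) is at most $\sqrt p\,d(c-1)$.

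Also, $K$ lies in a half-space at distance $\|x_0\|$ from the origin. Hence $P_C(u,cy)\le P(W_1\ge d)\le1/(pd^2)$. The smaller of the two bounds is at most $(c-1)^{2/3}$. □

**The prior on $\Sigma$.** In all lower bounds we take $\sigma=1$ and give $L$ independent $N(0,\lambda'/p)$ entries, where $\lambda'=\sqrt\kappa\,\lambda$. Since $L^TL/\lambda'\to I_r$, the matrix $LL^T+I_p$ lies in $\mathcal S$ with high probability. Put
$$N=n+p/\lambda',\qquad\Gamma=\{U^TU+(p/\lambda')I_r\}^{-1},\qquad\hat L=Y^TU\Gamma,\qquad s_\varepsilon(u)^2=1+u^T\Gamma u+\varepsilon.$$
Then $N\Gamma\to I_r$ in probability. Given $(Y,U)$, the rows of $L-\hat L$ are independent $N(0,\Gamma)$. Therefore, given $(Y,U,u)$,
$$Lu+z\sim N\big(\hat Lu,\ s_0(u)^2I_p\big). \tag{8}$$
Let $H(\varepsilon)$ be the acceptance probability of a convex level $\alpha$ test when, independently, $\delta\sim N(0,\varepsilon I_p)$. By (8),
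$$H(\varepsilon)=\mathrm E\,P_C\big(u,Rs_\varepsilon(u)\big),\qquad H(0)\ge1-\alpha-o(1). \tag{9}$$

**Lemma 2.** *If $N\varepsilon\to0$, then $H(\varepsilon)\ge H(0)-o(1)$.*

*Proof.* Condition on $C,Y,U,R$, and assume that the eigenvalues of $N\Gamma$ lie in $[1/2,2]$. Write $P_C=\int_0^1\mathbf 1\{P_C\ge c\}\,dc$. Since $\|u\|^2\le N/2$ with high probability, Lemma 1(a) reduces the claim to bounding the Gaussian measure of
$$B=\{u:\|u\|^2\le N/2,\ (u,Rs_0(u))\in K,\ (u,Rs_\varepsilon(u))\notin K\}$$
for convex $K$.

On the ball $\|u\|^2\le N/2$ we have $s_0^2\le2$, so $\partial_1^2s_0\ge\Gamma_{11}/s_0^3\ge1/(6N)$. Put $d=\sqrt{6N\varepsilon}$. Suppose three points of $B$ lie on a line parallel to the first axis, with both gaps at least $d$. At the middle point $u$, the chord of $s_0$ between the outer points has height at least
$$s_0(u)+d^2/(12N)=s_0(u)+\varepsilon/2\ge s_\varepsilon(u).$$
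Convexity then gives $(u,Rs_\varepsilon(u))\in K$, a contradiction. So $B$ meets each such line in a set of length at most $2d$, and $P(u\in B)\le d\to0$. □

The next lemma is the main step. Its two laws are far apart in total variation, and only a one-sided comparison on convex sets holds. Let $A=\sqrt{2\rho\log p}$ and $\pi=4p^{-\gamma}$. Under the *sparse prior*, the $\delta_j$ are independent and equal $0,A,-A$ with probabilities $1-\pi,\pi/2,\pi/2$.

**Lemma 3.** *Suppose $\theta<\gamma<3/4-\theta/2$ and $0<\rho<\rho_\theta(\gamma)$. There is $\theta'>\theta$ such that, with $\varepsilon=p^{-\theta'}$ and the sparse prior,*
$$P(sz+\delta\in K)\ge P\big(\sqrt{s^2+\varepsilon}\,z\in K\big)-o(1),$$
*uniformly over $s\in[1,2]$ and closed convex $K\subset\mathbb R^p$.*

*Proof.* By continuity, choose $\theta'>\theta$ for which the hypotheses still hold. Put $q=1-2\theta'$ and $t=\sqrt{2q\log p}$. By (6),
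$$\rho<q/4,\qquad2\sqrt{q\rho}-\rho<\gamma-\theta'. \tag{10}$$

*Step 1: smoothing.* Put $\eta=\sqrt\varepsilon$. Multiply both random vectors and $K$ by $\sqrt{1+\eta}/s$, and split off an independent $N(0,\eta I_p)$ summand. The two probabilities become $\int F\,g_0^{\otimes p}$ and $\int F\,g_1^{\otimes p}$, where
$$F(x)=P(x+\sqrt\eta\,z\in K),\qquad g_0=(1-\pi)\phi+\tfrac\pi2\{\phi(\cdot-A')+\phi(\cdot+A')\},\qquad g_1=\phi_{1+\varepsilon'}.$$
Here $\varepsilon/4\le\varepsilon'\le2\varepsilon$ and $A'\le\bar A:=A\sqrt{1+\eta}$. For large $p$ we have $2\bar A<t$.

If $K$ has zero volume there is nothing to prove. Otherwise $F$ is positive and smooth, with bounded derivatives. As a convolution of log-concave functions it is log-concave (Prékopa, 1973). Together with the Cauchy–Schwarz inequality applied to $\nabla F(x)=\eta^{-1/2}\mathrm E[z\mathbf 1_K(x+\sqrt\eta z)]$, this gives
$$\partial_j^2F\le(\partial_jF)^2/F,\qquad\|\nabla F\|^2\le F/\eta. \tag{11}$$

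*Step 2: a decomposition of $g_1-g_0$.* We have $g_1-g_0=\Psi_1''-\pi\Psi_2''$, where
$$\Psi_1=\frac12\int_1^{1+\varepsilon'}\phi_v\,dv,\qquad\Psi_2(x)=\frac12\int_{-A'}^{A'}(A'-|y|)\phi(x-y)\,dy.$$
Note that $\varepsilon'\phi/3\le\Psi_1\le\varepsilon'g_1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-t,t]$ and to 0 outside $[-t-1,t+1]$, with its first two derivatives bounded by an absolute constant. Then
$$g_1-g_0=\Psi''+\Delta,\qquad\Psi=\Psi_1-\pi\chi\Psi_2,\qquad\Delta=-\pi\{(1-\chi)\Psi_2\}''.$$

For $|x|\le t+1$ and $|y|\le\bar A$,
$$\phi(x-y)/\phi(x)\le e^{(t+1)\bar A-\bar A^2/2}=p^{2\sqrt{q\rho}-\rho+o(1)}.$$
By (10), $\pi\chi\Psi_2\le\Psi_1$ for large $p$. Hence
$$0\le\Psi\le2\varepsilon g_1. \tag{12}$$

The function $\Delta$ integrates to zero and vanishes on $[-t,t]$. Elsewhere, $|\Delta(x)|\le C_1\pi\bar A^2x^2\phi(|x|-\bar A)$ for an absolute constant $C_1$. Since $\phi(|x|-\bar A)^2/\phi(x)=e^{\bar A^2}\phi(|x|-2\bar A)$, (10) gives
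$$p\int\frac{\Delta^2}\phi\le p^{1-2\gamma+2\rho-(\sqrt q-2\sqrt\rho)^2+o(1)}=p^{2(\theta'-\gamma+2\sqrt{q\rho}-\rho)+o(1)}\to0. \tag{13}$$

*Step 3: interpolation.* Let $g_w=(1-w)g_0+wg_1$, and let $\mathrm E_w$ denote expectation under $g_w^{\otimes p}$. Then $g_w\ge wg_1$ and $g_w\ge\phi/2$. Integrating by parts twice in each coordinate,
$$\frac d{dw}\mathrm E_wF=\mathrm E_w\sum_j\frac{\Psi(x_j)}{g_w(x_j)}\,\partial_j^2F+\mathrm E_w\Big[F\sum_j\frac{\Delta(x_j)}{g_w(x_j)}\Big].$$
By (11) and (12), the first term is at most $2\varepsilon/(w\eta)$. The summands in the second term are independent and centred, so that term is at most $(2p\int\Delta^2/\phi)^{1/2}$.

Integrate over $p^{-2}\le w\le1$. The product laws at $w=0$ and $w=p^{-2}$ differ by at most $1/p$ in total variation. With (13) we obtain $\mathrm E_1F-\mathrm E_0F\le4\sqrt\varepsilon\log p+o(1)=o(1)$. □

**Proof of Theorem 1(i).** Use the prior on $\Sigma$ and, independently, the sparse prior. We first verify (3). With high probability, the support of $\delta$ has size $k\ge3p^{1-\gamma}$. Condition on $L$ and on this support.

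By Sauer's lemma, the vectors $x\in\mathrm{col}(L)$ produce at most $(k+1)^r$ sign patterns on the support, with zero counted as positive. By Hoeffding's inequality, a given pattern disagrees with the signs of $\delta$ in fewer than $k/3$ places with probability at most $e^{-k/18}$. At each disagreement, $|\delta_j-x_j|\ge A$. So $(\delta,\Sigma)\in\mathcal A(\gamma,\rho)$ with high probability, and it suffices to bound the average power.

Suppose $\theta<\gamma<3/4-\theta/2$. With high probability $s_0(u)\le2$. Apply Lemma 3 in (8), with $K=C-\hat Lu$ and $s=s_0(u)$. The average acceptance probability is then at least $H(\varepsilon)-o(1)$. Since $N\varepsilon=p^{\theta-\theta'+o(1)}\to0$, Lemma 2 and (9) show that it is at least $1-\alpha-o(1)$.

In the remaining cases $\gamma>1/2$ and $\rho<\rho_{1/2}(\gamma)$. It is known that the total variation distance between $z+\delta$ and $z$ then tends to zero (Ingster, 1997; Donoho and Jin, 2004; for symmetric signs, Cai and Wu, 2012, Section 5.1). The factor 4 in $\pi$ is harmless, because this distance is monotone in $\pi$ and $\gamma$ may be decreased slightly. Hence no level $\alpha$ test has average power above $\alpha+o(1)$. □

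**Proof of Proposition 1.** In (5), a jointly convex and even function of $(d,a)$ is minimized over a centred ball. So $T$ is finite, convex and even, and the acceptance region is an intersection of its sublevel sets. Under $H_0$, given the pilot and training rows, $D,D_1,\dots,D_M$ are exchangeable. The size is therefore at most $2M_0/(M+1)\le\alpha$. □

**Proof of Theorem 1(ii).** The test is scale invariant, so take $\sigma=1$.

*Step 1: choice of $q$.* In the four cases of (6), take respectively
$$q\in(0,\min(\rho,1)),\qquad q=1-2\theta,\qquad q=4\gamma-2,\qquad q=1.$$
In the first case, (4) holds because $1-\gamma\ge e(0)>e(q)$. In the other cases its two sides are equal at $\rho=\rho_\theta(\gamma)<q$, so (4) holds for larger $\rho$. By continuity there are $q\in(0,1)$ and $\rho_1\in(0,\rho)$ with
$$S:=1-\gamma-(\sqrt q-\sqrt{\rho_1})_+^2>e(q).$$
Take grid points tending to $q$. Use choice (I) if $n\ge p/\lambda$, and choice (II) otherwise. For large $p$ we have $\ell\le m\le p^{(1-q)/2+o(1)}$.

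*Step 2: the pilot rows.* Write $Y_0=U_0L^T+Z_0$. A unit vector $v$ orthogonal to $\mathrm{col}(U_0)$ gives $\|Y_0^Tv\|^2\sim\chi_p^2$. Also $Y_0Y_0^T\succeq Z_0\tilde V\tilde V^TZ_0^T$, whose smallest eigenvalue is $p(1+o_P(1))$. Thus $\hat\sigma\to1$ in probability.

With high probability, all columns of $Z_0$ have length at most $4\sqrt{\log p}$, and the singular values of $U_0$ lie in $[\sqrt\ell/2,2\sqrt\ell]$. By the triangle inequality, the rows $L_j$ of $L$ then satisfy
$$\|L_j\|\le20\sqrt{(\log p)/\ell}\quad(j\notin\hat J),\qquad\|L_j\|\ge1/5\quad(j\in\hat J). \tag{14}$$
In particular, $|\hat J|\le25\|L\|_F^2=O(\lambda)$.

Now write $Y_{(m)}=UL^T+Z$ and $D_i=Lu_i+z_i$. Condition on the pilot rows and on all factor scores. We may assume that (14) holds, that $\hat\sigma=1+o(1)$, that the singular values of $U$ lie in $[\sqrt m/2,2\sqrt m]$, and that $\|u\|^2$ and all $\|u_i\|^2$ are at most $4\log\ell$.

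*Step 3: the calibration rows.* Put $\bar f(x)=\mathrm Ef(x+\zeta)$. Then $\bar f''(x)=\phi(t-x)+\phi(t+x)$ and $\frac d{dv}\mathrm Ef(\sqrt v\zeta)=\phi_v(t)$. For $x=o(\sqrt{\log p})$ and $1\le v\le1+o(1)$, it follows that
$$\bar f(x)-\bar f(0)\le x^2p^{-q+o(1)},\qquad\mathrm Ef(\sqrt v\zeta)-\bar f(0)\le(v-1)p^{-q+o(1)}.$$
The corresponding second moments are $p^{-q+o(1)}$.

To bound $T(D_i)$, insert $a=U(U^TU)^{-1}u_i$ in (5). This is allowed because $\|a\|^2\le16(\log\ell)/m\le m^{-1/2}$. The arguments of $f$ are then independent. They are $N(0,1+\|a\|^2)$ on $J$ and $N((Lu_i)_j,1)$ off $J$. By (14), the latter means are $o(\sqrt{\log p})$.

The expected sum therefore exceeds $p\bar f(0)$ by at most $p^{1-q+o(1)}/m$ under (I), and by at most $\lambda p^{-q+o(1)}$ under (II). In the case where it is used, each bound is at most $p^{e(q)+o(1)}$. The variance is at most $p^{1-q+o(1)}$, and $M=O(\log p)$. By Chebyshev's inequality, with high probability,
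$$\max_{i\le M}T(D_i)\le p\bar f(0)+p^{e(q)+o(1)}. \tag{15}$$

*Step 4: the mean difference.* For $d=D$ and fixed $a$, the $j$th argument of $f$ in (5) is $z_j+y_j-\mathbf 1_{\{j\in J\}}(Z^Ta)_j$, where
$$y_j=\delta_j+(Lu)_j-\mathbf 1_{\{j\in J\}}(LU^Ta)_j.$$
Under (I), $y=\delta+L(u-U^Ta)$. Under (II), (14) shows that this holds up to $40\ell^{-1/4}\sqrt{\log p}$ in each coordinate. By (3), at least $k=\lceil p^{1-\gamma}\rceil$ coordinates have $|y_j|\ge A_1:=\sqrt{2\rho_1\log p}$. Put $\pi_1=P(\zeta+A_1\ge t+1)$, so that $k\pi_1=p^{S+o(1)}$.

Let $\psi(x)=\mathrm E\exp\{f(\zeta)-f(\zeta+x)\}$. For $t\ge1$, both $e^f\phi$ and $e^{-f}$ are even and nonincreasing in $|x|$. Hence so is their convolution $\psi$, and $\psi\le\psi(0)=1$. Moreover,
$$1-\psi(A_1)\ge(1-e^{-1})\pi_1-\mathrm E(e^{f(\zeta)}-1)\ge\pi_1/2,$$
because $\mathrm E(e^{f(\zeta)}-1)=p^{-q+o(1)}=o(\pi_1)$.

Let $\Omega(a)$ be the sum in (5) minus $\sum_jf(z_j)$. The variables $(Z^Ta)_j$ are independent and symmetric. So each of the $k$ large shifts keeps size at least $A_1$ with probability at least $1/2$. Consequently
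$$\mathrm Ee^{-\Omega(a)}=\prod_j\mathrm E\,\psi\big(y_j-\mathbf 1_{\{j\in J\}}(Z^Ta)_j\big)\le e^{-k\pi_1/4},$$
and $P(\Omega(a)\le k\pi_1/8)\le e^{-k\pi_1/8}$.

The function $\Omega$ is Lipschitz with constant $\sqrt p\,\|Y_{(m)}\|$. With high probability this is at most $p^{C_2}$ for a constant $C_2$. A $p^{-C_2}$-net of the ball has at most $(3p^{C_2})^m$ points, and $m\log p=o(k\pi_1)$ because $S>(1-q)/2$. A union bound gives $\min_a\Omega(a)\ge k\pi_1/8-1$ with high probability.

Finally, $\sum_jf(z_j)\ge p\bar f(0)-p^{(1-q)/2+o(1)}$ with high probability. Hence $T(D)\ge p\bar f(0)+p^{S+o(1)}$, which exceeds the bound in (15). □

**Proof of Proposition 2.** The level follows from exchangeability. For the power, repeat the preceding proof with $\theta=1/2$ in Step 1 and with $m=\ell$.

The choice of $a$ in Step 3 now makes the arguments of $f$ exactly standard normal. So (15) holds with $e(q)=(1-q)/2$.

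For $d=D$ and fixed $a$, the arguments are independent normals of unit variance, and at least $k$ have means of size at least $A_1$. The sum in (7) therefore stochastically dominates a sum of $p-k$ copies of $f(\zeta)$ and $k$ Bernoulli$(\pi_1)$ variables, all independent. That sum has mean at least $p\bar f(0)+k\pi_1/2$. The second moments of its terms add up to at most $p^{1-q+o(1)}+k\pi_1$.

Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ in Chernoff's bound, the sum falls below $p\bar f(0)+k\pi_1/4$ with probability at most
$$\exp\Big\{-\frac{(k\pi_1)^2}{32(p^{1-q+o(1)}+k\pi_1)}\Big\}\le\exp(-p^{c_1})$$
for some $c_1>0$.

If $\|\delta\|$ exceeds a sufficiently large power of $p$, then $\tilde T(D)\ge p^2$ with high probability. Otherwise the sum in (7) has a polynomial Lipschitz constant in $a$, and a net of size $\exp\{O(\log^2p)\}$ completes the proof. □

**Proof of Theorem 2.** *Upper bound on the power.* Put $h'=h(1+p^{-1/4})$ and $\varepsilon=h'\sqrt{2/p}\to0$. Use the prior on $\Sigma$ and $\delta\sim N(0,\varepsilon I_p)$. Then $(\delta,\Sigma)\in\mathcal D(h)$ with high probability, and $N/n\to1$. It suffices to bound $1-H(\varepsilon)$.

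Since $C=-C$, the function $P_C(u,y)$ is even in $u$. By Lemma 1(a) it is nonincreasing along rays from $u=0$. There is an interval $I$, with ratio of endpoints tending to one, that contains $Rs_0(u)$ and $Rs_\varepsilon(u)$ with high probability. Define
$$\tilde P(u,y)=\sup\{P_C(u,y'):y'\in I,\ y'\ge y\},\qquad\sup\emptyset=0.$$
This function is nonincreasing in $y$ and along rays. By Lemma 1(b), it is within $o(1)$ of $P_C$ for $y\in I$.

Condition on $C,Y,U$ and $u/\|u\|$. Regard $\tilde P$ as a function of
$$Q=\sqrt{p/2}\,u^T\Gamma u,\qquad X=(y^2-p)/\sqrt{2p}.$$
It is nonincreasing in both. Recall that $n\Gamma\to I_r$ and that a standardized chi-square converges to the normal law in total variation. Up to $o_P(1)$ in total variation, we therefore have $Q\sim b\chi_r^2$, with $X=Q+\zeta$ under the null and $X=Q+\zeta+h'$ under the alternative.

In this experiment the likelihood ratio is increasing in $X-Q$. Each superlevel set of $\tilde P$ is, up to a null set, of the form $B=\{X\le x(Q)\}$ with $x(\cdot)$ nonincreasing. Choose $B'=\{X\le c\}$ with the same null probability, and let $Q_0$ be a point where $x(\cdot)$ crosses $c$. Then $X-Q\ge c-Q_0$ on $B\setminus B'$, and $X-Q\le c-Q_0$ on $B'\setminus B$. So $B$ has at least the probability of $B'$ under the alternative.

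The test that accepts on $B$ thus has power at most $\Pi_{h'}$ evaluated at its size. Average over the superlevel sets and the conditioning variables. Jensen's inequality and (9) give
$$1-H(\varepsilon)\le\Pi_{h'}^*(\alpha+o(1))+o(1)=\Pi_h^*(\alpha)+o(1).$$
The last step uses concavity and $h'-h=o(1+b)$. For $r\ge2$, the density of $\zeta+b\chi_r^2$ is log-concave, so $\Pi_h$ is concave.

*Attainment.* The projection test is symmetric and convex, and it has level $\alpha$ by exchangeability. Take $\sigma=1$, and let $Y$ now denote the $n(1+o(1))$ rows used for estimation. Put $\hat P=\hat{\tilde V}\hat{\tilde V}^T$.

Write $YV=U_1(\Lambda+I_r)^{1/2}$ and $Y\tilde V=Z_1$, where $U_1,Z_1$ have standard normal entries. In operator norm, $Z_1Z_1^T/p\to I$. Let $\hat U$ hold the first $r$ eigenvectors of $YY^T$. Since $p=o(n\lambda)$, the Davis–Kahan theorem shows that $n^{-1/2}U_1^T\hat U$ is within $o_P(1)$ of an orthogonal matrix.

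The sample principal space is $\mathrm{col}(Y^T\hat U)=\mathrm{col}(V+\tilde VB)$, where now
$$B=Z_1^T\hat U(U_1^T\hat U)^{-1}(\Lambda+I_r)^{-1/2}.$$
Thus $\|B\|=o_P(1)$. Since $\lambda\to\infty$,
$$L^T\hat PL=\Lambda^{1/2}B^TB(I_r+B^TB)^{-1}\Lambda^{1/2}=(p/n)(I_r+o_P(1)).$$

Write $\delta=\delta_\perp+Lu_0$ with $V^T\delta_\perp=0$, and put $v=u+u_0$. The law of $Y$ is invariant under rotations of $\mathrm{col}(\tilde V)$, so $\delta_\perp^T\hat PLv=O_P(p^{-1/2}\|\delta_\perp\|\|\hat PLv\|)$. The cross terms with $z$ are $O_P(\|\delta_\perp\|+\|\hat PLv\|)$. Therefore
$$\|\hat PD\|^2=\|z\|^2+(1+o_P(1))\{\|\delta_\perp\|^2+(p/n)\|v\|^2\}+o_P(\sqrt p).$$
The same expansion, with $\delta=0$, holds for each reserved row.

Pass to a subsequence along which $b/(1+b)$ and $h/(1+b)$ converge. The squared critical value is then $p+\sqrt{2p}\{G^{-1}(1-\alpha)+o_P(1+b)\}$. Since $\|v\|^2$ is stochastically at least $\chi_r^2$, the power is at least $\Pi_h(\alpha)-o(1)$.

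Along this subsequence $\Pi_h$ converges uniformly to a continuous function. Its concave majorant at $\alpha$ is a mixture of its values at two levels with mean $\alpha$. Randomizing between these levels attains $\Pi_h^*(\alpha)-o(1)$, where levels 0 and 1 mean $C=\mathbb R^p$ and $C=\emptyset$. □

**Proof of Theorem 3.** Part (i) follows from the submodel $\Sigma_1=\Sigma_2$. For part (ii), $D$ and the paired rows satisfy (2) with a $p\times2r$ matrix $L$ such that $\mathrm{col}(L)=\mathrm{col}(V_1)+\mathrm{col}(V_2)$ and $\|L\|_F^2\le r\kappa\lambda\sigma^2$. The number of rows is of order $n$. The proof of Theorem 1(ii) used only that $L$ has a fixed number of columns and that $\|L\|_F^2=O(\lambda\sigma^2)$, so it applies unchanged. □

## References

Anderson TW. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc Amer Math Soc 1955;6:170–6.

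Aoshima M, Yata K. Two-sample tests for high-dimension, strongly spiked eigenvalue models. Statist Sinica 2018;28:43–62.

Bai Z, Saranadasa H. Effect of high dimension: by an example of a two sample problem. Statist Sinica 1996;6:311–29.

Birnbaum A. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. Ann Math Statist 1955;26:21–36.

Cai TT, Liu W, Xia Y. Two-sample test of high dimensional means under dependence. J R Stat Soc Ser B 2014;76:349–72.

Cai TT, Wu Y. Optimal detection for sparse mixtures. 2012. arXiv:1211.2265.

Chen SX, Qin YL. A two-sample test for high-dimensional data with applications to gene-set testing. Ann Statist 2010;38:808–35.

Donoho D, Jin J. Higher criticism for detecting sparse heterogeneous mixtures. Ann Statist 2004;32:962–94.

Ingster YI. Some problems of hypothesis testing leading to infinitely divisible distributions. Math Methods Statist 1997;6:47–69.

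Kock AB, Preinerstorfer D. Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. 2021. arXiv:2103.11201.

Li H, Aue A, Paul D, Peng J, Wang P. An adaptable generalization of Hotelling's $T^2$ test in high dimension. Ann Statist 2020;48:1815–47.

Prékopa A. On logarithmic concave measures and functions. Acta Sci Math (Szeged) 1973;34:335–43.

Scheffé H. On solutions of the Behrens–Fisher problem, based on the $t$-distribution. Ann Math Statist 1943;14:35–44.

Tandra R, Sahai A. SNR walls for signal detection. IEEE J Sel Top Signal Process 2008;2:4–17.

Wang P. When does covariance adjustment cost power in high-dimensional two-sample mean tests? 2027. arXiv:2612.45183.

Wang R, Xu X. High-dimensional two-sample test under spiked covariance. Manuscript.

Wang R, Xu X. On two-sample mean tests under spiked covariances. J Multivariate Anal 2018;167:225–49.

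Wang R, Xu X. Least favorable direction test for multivariate analysis of variance in high dimension. Statist Sinica 2021;31:723–47.

Zhao J, Xu X. A generalized likelihood ratio test for normal mean when $p$ is greater than $n$. Comput Statist Data Anal 2016;99:91–104.

Zhong PS, Chen SX, Xu M. Tests alternative to higher criticism for high-dimensional means under sparsity and column-wise dependence. Ann Statist 2013;41:2820–51.
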